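# Normal approximation of the Longstaff–Schwartz price: growing bases and Berry–Esseen bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clément, Lamberton and Protter proved a central limit theorem for the Longstaff–Schwartz algorithm with $N$ paths and a fixed set of $m$ regression functions. We strengthen it in two directions. First, for bounded payoffs satisfying a margin condition, we allow arbitrary bases that change with $N$. We obtain a central limit theorem centered at the true Bermudan price and normalized by the ordinary sample variance. For margin exponent one, it holds if $m=o(N^{1/4})$ and the $L^2$ approximation error is $o(N^{-3/8})$. For general bases, neither $o$ can be replaced by $O$. Second, for a fixed basis, we give a rate of convergence to the Gaussian law under the hypotheses of the original theorem. With a nonsingular limit covariance and a stronger moment condition near the exercise boundary, we obtain the optimal rate uniformly over convex sets. This rate is $N^{-1/2}$ when the mean of the estimating function is of class $C^2$.

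**Key words:** American options, optimal stopping, least squares Monte-Carlo, margin condition, Berry–Esseen bound

**JEL Classification:** C15, G13

**Mathematics Subject Classification (2020):** 60F05, 60G40, 65C05, 91G60

## 1 Introduction

The algorithm of Longstaff and Schwartz [14] prices a Bermudan option by regressing future cash flows on $m$ functions of the current state. The same $N$ simulated paths serve for all the regressions and for the final average. Error bars for the resulting price require information on its distribution.

The basic result is Theorem 4.2 of Clément, Lamberton and Protter [7]: for a fixed basis, the normalized error is asymptotically Gaussian. Egloff and Min-Oo [9] obtained a central limit theorem by empirical process methods. The theorem of [7] leaves two gaps. It is centered at the value attached to the chosen basis rather than at the option price, and its variance is not the variance of the cash flows, as stressed again in [1]. It also gives no bound on the distance to the Gaussian law.

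Much later work lets $m$ grow with $N$; see [8, 11, 12, 18] and, for general estimates with a single set of paths, Zanger [21]. These papers study consistency and the size of the error, rather than the limit law of the price. Belomestny [4] introduced a margin condition into this subject and obtained fast rates for lower estimates computed on fresh paths. Woo, Liu and Choi [20] study the bias caused by reusing the paths.

Our first result, Theorem 3.1, addresses the first gap. For bounded payoffs satisfying a margin condition of exponent $\gamma$, we compare the algorithm with the Monte-Carlo average that uses the optimal exercise rule. The difference is at most of order
$$(m/N+\varepsilon_m^2)^{(1+\gamma)/(2+\gamma)},$$
where $\varepsilon_m$ is the $L^2$ approximation error of the basis. There is no logarithmic factor, the regressions are not truncated, and the basis need only be square integrable. This validates the usual confidence interval for the true price, under conditions on $m$ and $\varepsilon_m$ that are sharp over the class of all bases.

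The other two results concern a fixed basis. Let $\omega$ be the modulus of differentiability of the mean of the estimating function, and put $r_N=N^{-1/2}+\omega(N^{-1/2})$. Under hypotheses slightly weaker than those of [7], Theorem 4.1 bounds the Kolmogorov distance by $Cr_N^{1-\eta}$, for every $\eta>0$ and every linear functional with positive limit variance. Theorem 4.2 removes $\eta$ and covers all convex sets. It requires a nonsingular limit covariance, and a moment condition that adds nothing when payoffs and regressors are bounded. Examples show that both terms of $r_N$ are needed. We do not know whether $\eta$ can be removed under the hypotheses of [7] alone.

The main difficulty is that cash flows are discontinuous in the regression coefficients. Heuristically, about $\sqrt N$ paths change their exercise decision when the limiting coefficients are replaced by their estimates. Linearization then leaves a normalized remainder of order $N^{-1/4}$. General Berry–Esseen bounds for nonlinear statistics, such as those of Shao and Zhang [17], involve the size of this remainder, and their application to estimating equations assumes Lipschitz estimating functions. Portnoy [15] overcame a similar obstacle for regression quantiles, up to logarithms, by using their density. Our estimator need not have a density. For Theorem 4.1 we remove the paths in dyadic blocks. For Theorem 4.2 we randomize the normal equations and use the triangular structure of dynamic programming.

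Section 2 describes the algorithm. Section 3 treats growing bases and Sect. 4 treats a fixed basis. These two sections can be read independently.

## 2 The algorithm and its estimating equations

### 2.1 The algorithm

Let $Y=(X_0,\dots,X_L)$, $L\ge2$, be a Markov chain with state space $E$ and deterministic $X_0$. The discounted payoffs $Z_j=f(j,X_j)$ are square integrable. Put
$$U_L=Z_L,\qquad Q_j=\mathbb E(U_{j+1}\mid X_j),\qquad U_j=\max(Z_j,Q_j).$$
The option price is $U_0$.

Let $e=(e_1,\dots,e_m)$ be functions on $E$ with each $e(X_j)$ square integrable. We treat two versions of the algorithm together. Either $O_j=E$ for all $j$, as in the main text of [7], or the payoffs are nonnegative and $O_j=\{f(j,\cdot)>0\}$, as in [14]. The regressor at date $j$ is $b_j=\mathbf 1_{\{X_j\in O_j\}}e(X_j)$.

For $a=(a_1,\dots,a_{L-1})\in(\mathbb R^m)^{L-1}$, define the exercise indicators and cash flows by
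$$\chi_j(a,Y)=\mathbf 1_{\{X_j\in O_j,\ Z_j\ge a_j\cdot b_j\}},\qquad F_L=Z_L,\qquad F_j=\chi_jZ_j+(1-\chi_j)F_{j+1}.$$
Thus $F_j(a,Y)$ depends on $a$ only through $a_j,\dots,a_{L-1}$.

Given independent copies $Y^{(1)},\dots,Y^{(N)}$ of $Y$, the algorithm computes, for $j=L-1,\dots,1$,
$$\alpha_j^{(N)}\in\arg\min_{a_j}\sum_{n=1}^N\big(F_{j+1}(\alpha^{(N)},Y^{(n)})-a_j\cdot b_j^{(n)}\big)^2,\qquad u_j^{(N)}=\frac1N\sum_{n=1}^NF_j(\alpha^{(N)},Y^{(n)}).$$
It returns $U_0^{m,N}=\max(Z_0,u_1^{(N)})$. Any measurable choice of minimizers is allowed, since the fitted values on the simulated paths do not depend on it.

### 2.2 Notation

The following notation is used in Sect. 4. Let $\theta=(a,u)\in\mathbb R^d$, where $u\in\mathbb R^{L-1}$ and $d=(m+1)(L-1)$. Set
$$h(a,Y)=\big((F_{j+1}b_j)_{1\le j<L},\,(F_j)_{1\le j<L}\big),\qquad M(Y)=\operatorname{diag}\big(b_1b_1^T,\dots,b_{L-1}b_{L-1}^T,\mathrm{Id}_{L-1}\big),$$
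$$g(\theta,Y)=h(a,Y)-M(Y)\theta,\qquad \mu(\theta)=\mathbb Eg(\theta,Y),\qquad \bar g=g-\mu,\qquad \bar M=\mathbb EM(Y).$$
For $A\subset\{1,\dots,N\}$, let $S_A(\theta)$ and $\bar S_A(\theta)$ be the sums of $g(\theta,Y^{(n)})$ and $\bar g(\theta,Y^{(n)})$ over $n\in A$. Let $M_A$ be the average of $M(Y^{(n)})$ over $A$. The subscript $n$ stands for $A=\{1,\dots,n\}$. Then $\theta^{(N)}=(\alpha^{(N)},u^{(N)})$ solves $S_N(\theta)=0$.

We order the $L$ blocks of $\theta$, and correspondingly those of $h$, as $a_{L-1},\dots,a_1,u$. The system is *triangular*: each block of $h$ depends only on the preceding blocks of $\theta$.

The letters $C,c$ denote positive constants independent of $N$, and $|\cdot|$ is the Euclidean or operator norm. We write $\Phi$ for the standard normal distribution function and $\varphi_\Sigma$ for the density of $\mathcal N(0,\Sigma)$.

## 3 Convergence with a growing basis

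### 3.1 A central limit theorem around the true price

Let $D_j=Z_j-Q_j$ and $\chi_j^*=\mathbf 1_{\{X_j\in O_j,\ D_j\ge0\}}$. Define $F_j^*$ like $F_j$, with $\chi_j^*$ in place of $\chi_j$. Since $D_j\le0$ when $X_j\notin O_j$, this exercise rule is optimal, and
$$\mathbb E(F_{j+1}^*\mid X_0,\dots,X_j)=Q_j.$$
We assume the following.

**B$_1$:** $|Z_j|\le B$ for all $j$.

**B$_2$:** There are $\kappa,\gamma>0$ such that $\mathbb P(X_j\in O_j,\ |D_j|\le t)\le\kappa t^\gamma$ for all $t>0$ and $1\le j<L$.

Neither hypothesis involves the basis. It enters only through $m$ and
$$\varepsilon_m=\max_{1\le j<L}\ \inf_{a_j}\big\|\mathbf 1_{\{X_j\in O_j\}}Q_j-a_j\cdot b_j\big\|_{L^2}.$$
Let $\sigma_N^2$ be the sample variance of the cash flows $F_1(\alpha^{(N)},Y^{(n)})$.

**Theorem 3.1** *Under B$_1$ and B$_2$, for every basis and every $N$,*
$$\mathbb E\Big|u_1^{(N)}-\frac1N\sum_{n=1}^NF_1^*(Y^{(n)})\Big|\le C\Big(\frac mN+\varepsilon_m^2\Big)^{\frac{1+\gamma}{2+\gamma}},\tag{3.1}$$
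*where $C$ depends only on $L,B,\kappa,\gamma$. Suppose also that $Z_0<U_0$ and $\operatorname{Var}F_1^*>0$, and that the basis varies with $N$ in such a way that*
$$m=o\big(N^{\frac{\gamma}{2+2\gamma}}\big),\qquad \varepsilon_m=o\big(N^{-\frac{2+\gamma}{4+4\gamma}}\big).\tag{3.2}$$
*Then $\sqrt N(U_0^{m,N}-U_0)/\sigma_N$ converges in law to $\mathcal N(0,1)$.*

Put $\zeta_i=Q_i-F_{i+1}^*$. Iterating the identity
$$F_j-F_j^*=(\chi_j-\chi_j^*)(Z_j-F_{j+1}^*)+(1-\chi_j)(F_{j+1}-F_{j+1}^*)$$
gives
$$F_j(a)-F_j^*=\sum_{i=j}^{L-1}s_{ji}(a)(D_i+\zeta_i),\qquad s_{ji}(a)=(\chi_i(a)-\chi_i^*)\prod_{l=j}^{i-1}(1-\chi_l(a)).\tag{3.3}$$

We identify a function of the path with the vector of its $N$ simulated values. Vectors are multiplied coordinatewise, and $\|x\|_N=|x|/\sqrt N$. Let $\mathcal G_i$ be the $\sigma$-field generated by all the paths up to date $i$.

**Lemma 3.1** *Fix $1\le j\le i<L$ and let $\mathcal S=\{s_{ji}(a):a\in(\mathbb R^m)^{L-1}\}\subset\{-1,0,1\}^N$.*

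*(i) If $\Pi$ is a $\mathcal G_i$-measurable orthogonal projection of $\mathbb R^N$ of rank at most $m$, then*
$$\mathbb E\sup_{s\in\mathcal S}\|\Pi(s\zeta_i)\|_N^2\le Cm/N.$$

*(ii) If $A\subset\{1,\dots,N\}$ is $\mathcal G_i$-measurable and $0<\beta<1/2$, then, with $0/0=0$,*
$$W_A=\sup_{s\in\mathcal S}\frac{|\sum_{n\in A}s_n\zeta_i^{(n)}|}{(\sum_{n\in A}|s_n|)^\beta}\quad\text{satisfies}\quad\mathbb E(W_A^2\mid\mathcal G_i)\le C_\beta\,m\,|A|^{1-2\beta}.$$

*Proof* We use two classical results. The first is Dudley's bound [19, Sect. 2.2]. Suppose $\zeta$ has independent centered coordinates bounded by $2B$. If $T\subset\mathbb R^N$ lies in the ball of radius $r$ about $0$ and can be covered by $n(y)$ balls of radius $y$, then
$$\Big\|\sup_{x\in T}|x\cdot\zeta|\Big\|_{L^2}\le C\int_0^r\sqrt{1+\log n(y)}\,dy.$$
The second is Haussler's bound [13]. For any probability measure $w$, a family of indicators of Vapnik–Chervonenkis dimension at most $V\ge1$ can be covered by $(C/y)^{CV}$ balls of radius $y\le1$ in $L^2(w)$.

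Condition on $\mathcal G_i$. Then $\mathcal S$ is fixed, and the $\zeta_i^{(n)}$ are independent, centered and bounded by $2B$. Up to the fixed signs $1-2\chi_i^*$, the elements of $\mathcal S$ are indicators. On any $k\ge m$ paths, each $\chi_l$ takes at most $(3k/m)^m$ patterns, since it is determined by affine inequalities in $a_l\in\mathbb R^m$. A shattered set of size $k\ge m$ therefore satisfies $2^k\le(3k/m)^{mL}$. Hence the dimension is at most $Cm$.

(i) The norm $|\Pi(s\zeta_i)|$ is the supremum of $(xs)\cdot\zeta_i$ over unit vectors $x$ in the range of $\Pi$. Take a $y$-net of at most $(3/y)^m$ such unit vectors $x'$. For each $x'$, cover $\mathcal S$ in $L^2(w)$, with weights $w_n=(x_n')^2$. Since
$$|xs-x's'|\le|x-x'|+|x'(s-s')|,$$
the vectors $xs$ have covering numbers at most $(C/y)^{Cm}$. Apply Dudley's bound with $r=1$.

(ii) The restrictions of the elements of $\mathcal S$ to $A$ have Euclidean covering numbers at most $(C\sqrt{|A|}/y)^{Cm}$. Consider those with $2^{-l-1}|A|<\sum_A|s_n|\le2^{-l}|A|$. By Dudley's bound with $r^2=2^{-l}|A|$, the supremum of the ratio over these vectors has $L^2$ norm at most
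$$C\sqrt{m(1+l)}\,(2^{-l}|A|)^{1/2-\beta}.$$
Sum over $l\ge0$. □

*Proof of Theorem 3.1* Put $\rho^2=m/N+\varepsilon_m^2$ and $\hat s_{ji}=s_{ji}(\alpha^{(N)})$.

*Step 1: the regressions.* Let $\Pi_j$ be the orthogonal projection on $\{a_j\cdot b_j:a_j\in\mathbb R^m\}\subset\mathbb R^N$. Set
$$q_j=\mathbf 1_{\{X_j\in O_j\}}Q_j,\qquad\hat q_j=\alpha_j^{(N)}\cdot b_j=\Pi_jF_{j+1}(\alpha^{(N)}),\qquad\Delta_j=\|\hat q_j-q_j\|_N.$$
Since $\Pi_jQ_j=\Pi_jq_j$, formula (3.3) gives
$$\hat q_j-q_j=(\Pi_jq_j-q_j)-\Pi_j\zeta_j+\sum_{i>j}\Pi_j(\hat s_{j+1,i}\zeta_i)+\sum_{i>j}\Pi_j(\hat s_{j+1,i}D_i).$$
We bound the mean square of the norm $\|\cdot\|_N$ of each term. For the first term it is at most $\varepsilon_m^2$, by the minimizing property of $\Pi_j$. For the second it is at most $4B^2m/N$, by conditioning on $\mathcal G_j$. The third is covered by Lemma 3.1(i).

For the last term, a path with $\chi_i(\alpha^{(N)})\ne\chi_i^*$ satisfies $X_i\in O_i$ and $|D_i|\le|\hat q_i-q_i|$. Thus
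$$\|\hat s_{li}D_i\|_N\le\Delta_i\qquad(l\le i).\tag{3.4}$$
Backward induction yields $\mathbb E\Delta_j^2\le C\rho^2$ for all $j$.

*Step 2: the price.* Fix $i$, write $s=\hat s_{1i}$, and define $t$ by $t^{2+\gamma}=\rho^2$. Divide the paths with $X_i\in O_i$ into the sets
$$A_0=\{n:|D_i^{(n)}|\le t\},\qquad A_k=\{n:2^{k-1}t<|D_i^{(n)}|\le2^kt\},\quad k\ge1.$$
By B$_2$, $\mathbb E|A_k|\le\kappa N(2^kt)^\gamma$. As in the comparison inequalities of classification theory [3], (3.4) gives
$$\frac1N\,\mathbb E\sum_n|s_nD_i^{(n)}|\le\frac{t\,\mathbb E|A_0|}N+\frac{\mathbb E\Delta_i^2}t\le Ct^{1+\gamma},\qquad\frac1N\,\mathbb E\sum_n|s_n|\le\frac{\mathbb E|A_0|}N+\frac{\mathbb E\Delta_i^2}{t^2}\le Ct^\gamma.\tag{3.5}$$

It remains to bound $\sum_ns_n\zeta_i^{(n)}$. Choose $\beta\in(0,1/2)$ with $\gamma(1/2-\beta)<2\beta$. The contribution of $A_0$ is at most $W_{A_0}|A_0|^\beta$, whose mean is at most $C\sqrt{mNt^\gamma}$. For $k\ge1$, (3.4) gives $\sum_{A_k}|s_n|\le4^{1-k}N\Delta_i^2/t^2$. By Lemma 3.1(ii) and the Cauchy–Schwarz and Jensen inequalities,
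$$\mathbb E\Big|\sum_{n\in A_k}s_n\zeta_i^{(n)}\Big|\le C\sqrt m\,\big(2^{k\gamma}Nt^\gamma\big)^{1/2-\beta}\big(4^{-k}Nt^\gamma\big)^\beta .$$
The sum over $k$ is at most $C\sqrt{mNt^\gamma}\le CNt^{1+\gamma}$. Together with (3.3) and (3.5), this proves (3.1).

The second bound in (3.5) also gives $\mathbb E\|F_1(\alpha^{(N)})-F_1^*\|_N^2\le Ct^\gamma$. Hence $\sigma_N^2\to\operatorname{Var}F_1^*$ in probability whenever $\rho\to0$. Under (3.2), the right side of (3.1) is $o(N^{-1/2})$. Since $\mathbb EF_1^*=U_0>Z_0$, the classical central limit theorem completes the proof. □

*Remark 3.1* The hypotheses can be checked for the Black–Scholes put with positive interest rate. Take strike $1$, $O_j=(0,1)$ and $e(x)=(1,x,\dots,x^{m-1})$.

As a function of the state, $D_j$ is concave on $[0,1]$, positive at $0$ and negative at $1$. So $|D_j(x)|\ge c|x-x_j|$, where $x_j$ is its zero, and B$_2$ holds with $\gamma=1$.

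The value function at date $j+1$ is convex, vanishes at infinity and is affine near $0$. It therefore equals $\int(y-x)^+\nu(dy)$ for a finite measure $\nu$ supported away from $0$. If $p$ is the lognormal density of $X_{j+1}/X_j$, then $Q_j''(x)=\int y^2x^{-3}p(y/x)\,\nu(dy)$. Thus all derivatives of $Q_j$ are bounded on $(0,1)$, and Jackson's theorem gives $\varepsilon_m=O(m^{-k})$ for every $k$. Condition (3.2) holds for $m=\lfloor N^\beta\rfloor$ and any $0<\beta<1/4$.

### 3.2 Sharpness

**Proposition 3.1** *For every $\gamma>0$ there is a model with $L=2$, satisfying B$_1$, B$_2$, $Z_0<U_0$ and $\operatorname{Var}F_1^*>0$, in which the convergence to $\mathcal N(0,1)$ fails*

*(i) for a sequence of bases with $\varepsilon_m=0$ and $m\sim c_0N^{\gamma/(2+2\gamma)}$, where $c_0>0$ is arbitrary;*

*(ii) for a sequence of bases with $m=1$ and $\varepsilon_m=O(N^{-(2+\gamma)/(4+4\gamma)})$.*

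*Proof* Let $X=X_1$ be symmetric, with $\mathbb P(|X|\le x)=x^\gamma$ on $[0,1]$, and let $\xi=X_2$ be an independent symmetric sign. Take $Z_0=0$, $Z_1=1+X$, $Z_2=1+\xi$ and $O_1=E$. Then $Q_1=1$ and $D_1=X$. Put $t=N^{-1/(2+2\gamma)}$. In both cases $\sigma_N^2\to\operatorname{Var}F_1^*$ in probability, so it suffices to study $T_N=\sqrt N(u_1^{(N)}-U_0)$.

(i) Divide $(0,t]$ into $m-1$ cells of equal probability and take its complement as a last cell. Use the indicators of the cells as the basis, so that $\varepsilon_m=0$. Consider a cell containing $k$ paths, on which $\xi$ has average $\bar\xi$. Its contribution to $\sum_n(F_1-F_1^*)$ is
$$R=\sum_{n\text{ in the cell}}(\xi^{(n)}-X^{(n)})\big(\mathbf 1_{\{X^{(n)}<\bar\xi\}}-\mathbf 1_{\{X^{(n)}<0\}}\big).$$

Condition on all the $X^{(n)}$. The contributions of the cells are then independent. Order the paths of the cell by the value of $X$. Then $|R|$ is at most three times the largest absolute partial sum of the $\xi^{(n)}$, so $\mathbb ER^2\le36k$ by Doob's inequality. Since $\mathbb E(\xi^{(n)}\mid\bar\xi)=\bar\xi$, we have $\mathbb ER\ge0$. For cells within $(0,t]$ we have $\mathbb ER\ge k\,\mathbb E(\bar\xi-t)^+$.

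With probability tending to one, each of these $m-1$ cells contains between $ct^{-2}$ and $Ct^{-2}$ paths. In that case $\mathbb E(\bar\xi-t)^+\ge ct$ by the central limit theorem. Since $m/t\asymp\sqrt N$, we obtain $T_N=T_N'+B_N$, where $T_N'$ is centered and bounded in $L^2$, $B_N\ge0$, and $\mathbb P(B_N\ge c)\to1$. For each $x>0$, the variables $\min(T_N,x)$ are thus uniformly integrable, and
$$\liminf_N\mathbb E\min(T_N,x)\ge c-C/x.$$
For large $x$ this excludes a centered limit law.

(ii) Take $e=1+2t\mathbf 1_{(0,t]}$. Then $\varepsilon_m^2\le2t^{2+\gamma}$ and $\alpha_1^{(N)}=1+O_{\mathbb P}(N^{-1/2})$. Since $t\sqrt N\to\infty$, with probability tending to one the algorithm continues on every path with $X\in(0,t]$. Its other wrong decisions occur for $X$ between $\alpha_1^{(N)}-1$ and $0$. By Doob's inequality they contribute $o_{\mathbb P}(\sqrt N)$ to the sum of cash flows. Consequently,
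$$\frac1{\sqrt N}\sum_n(F_1-F_1^*)=\frac1{\sqrt N}\sum_n(\xi^{(n)}-X^{(n)})\mathbf 1_{\{0<X^{(n)}\le t\}}+o_{\mathbb P}(1)\longrightarrow-\frac\gamma{2+2\gamma}$$
in probability. The limit law of $T_N$ is therefore not centered. □

## 4 Rate of normal approximation for a fixed basis

We now fix the basis and drop B$_1$ and B$_2$. Constants may depend on the model and on the basis. As in [7], we assume that the matrices $\mathbb Eb_jb_j^T$ are invertible. By triangularity, $\mu$ then has a unique zero $\theta^*=(\alpha,u^*)$. The vector studied in [7, Theorem 4.2] is
$$V_N=\sqrt N(\theta^{(N)}-\theta^*).$$

### 4.1 A bound under the original hypotheses

Let $I(a,\varepsilon,Y)$ be the indicator of the event that, for some $1\le j<L$, $X_j\in O_j$ and $|Z_j-a_j\cdot b_j|\le\varepsilon|b_j|$. Put
$$\bar Y=\Big(1+\sum_{j=1}^L|Z_j|+\sum_{j=1}^{L-1}|b_j|\Big)\Big(1+\sum_{j=1}^{L-1}|b_j|\Big).$$
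We use the following hypotheses.

**H$_1^*$:** $\mathbb E[\bar YI(a,\varepsilon,Y)]\le C\varepsilon$ for all $\varepsilon>0$ and all $a$ in a neighborhood of $\alpha$.

**H$_2$:** $\bar Y$ has moments of all orders.

**H$_3'$:** $\mu$ is differentiable at $\theta^*$.

The first two are those of [7]. The third is weaker than hypothesis H$_3$ of [7], which requires $\mu$ to be $C^1$ near $\theta^*$.

The matrix $J=-D\mu(\theta^*)$ is block triangular with the same diagonal blocks as $\bar M$, so $\det J=\det\bar M>0$. Put
$$\Sigma(\theta)=\operatorname{Cov}g(\theta,Y),\qquad\Sigma=\Sigma(\theta^*),\qquad\Gamma=J^{-1}\Sigma(J^{-1})^T.$$
By H$_3'$, there is a continuous, concave, nondecreasing function $\omega$ with $\omega(0)=0$ such that, near $\theta^*$,
$$|\mu(\theta)+J(\theta-\theta^*)|\le|\theta-\theta^*|\,\omega(|\theta-\theta^*|).\tag{4.1}$$
We set $r_N=N^{-1/2}+\omega(N^{-1/2})$. If $\mu$ is $C^2$ near $\theta^*$, we may take $\omega(t)=Ct$, and then $r_N=O(N^{-1/2})$.

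**Theorem 4.1** *Under H$_1^*$, H$_2$ and H$_3'$, the vector $V_N$ converges in law to $\mathcal N(0,\Gamma)$. If $\lambda\in\mathbb R^d$ and $\sigma^2=\lambda\cdot\Gamma\lambda>0$, then for every $\eta\in(0,1)$,*
$$\sup_x\big|\mathbb P(\lambda\cdot V_N\le x)-\Phi(x/\sigma)\big|\le C_{\lambda,\eta}\,r_N^{1-\eta}.$$

Suppose $Z_0<u_1^*$. The distribution functions of $\sqrt N(U_0^{m,N}-u_1^*)$ and $\sqrt N(u_1^{(N)}-u_1^*)$ then agree to the right of $\sqrt N(Z_0-u_1^*)$. So the bounds of this section for the coordinate $u_1$ also apply to the computed price.

Fix a closed ball $\Theta$ centered at $\theta^*$ on which H$_1^*$ and (4.1) hold. Take it so small that the right side of (4.1) is at most $|J(\theta-\theta^*)|/2$. In particular, $|\mu(\theta)|\ge c|\theta-\theta^*|$ on $\Theta$.

If $I(a,\varepsilon,Y)=0$ and $|a_j'-a_j|\le\varepsilon$, then $\chi_j(a',Y)=\chi_j(a,Y)$. This is the observation behind [7, Lemma 3.1]. With H$_1^*$, it shows that $\mu$ is Lipschitz on $\Theta$. It also gives, for $\theta,\theta'\in\Theta$ with $|\theta-\theta'|\le\varepsilon$,
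$$|\bar g(\theta,Y)|\le C\bar Y,\qquad|\bar g(\theta',Y)-\bar g(\theta,Y)|\le C\bar Y\big(I(a,\varepsilon,Y)+\varepsilon\big).\tag{4.2}$$

Define
$$\Lambda_r(a)=\sum_{n=1}^N\bar Y^{(n)}I(a,r/N,Y^{(n)}),\qquad\Lambda(a)=\sup_{r\ge1}\Lambda_r(a)/r.$$
Call an index set $A$ *regular* if $|A|\ge N/3$ and $|M_A-\bar M|\le1/(2|\bar M^{-1}|)$. In that case $M_A$ and $M_A^{-1}$ are bounded.

**Lemma 4.1** *If $A$ is regular, then for all $\theta=(a,u)$ and $\theta'=(a',u')$ in $\mathbb R^d$,*
$$N|\theta'-\theta|\le C\big(1+|S_A(\theta')-S_A(\theta)|\big)\big(1+\Lambda(a)\big)^{L-1}.$$

*Proof* We have
$$|A|\,M_A(\theta'-\theta)=S_A(\theta)-S_A(\theta')+\sum_{n\in A}\big(h(a',Y^{(n)})-h(a,Y^{(n)})\big).$$
Let $x_0=1+|S_A(\theta')-S_A(\theta)|$. Let $x_l$ be $x_0$ plus $N$ times the norm of the first $l$ blocks of $\theta'-\theta$. The first block of the last sum vanishes, so $x_1\le Cx_0$. By triangularity, block $l+1$ of that sum has norm at most $C\Lambda_{x_l}(a)\le Cx_l\Lambda(a)$. Hence $x_{l+1}\le Cx_l(1+\Lambda(a))$. □

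An event has *overwhelming probability* if its complement has probability $O(N^{-p})$ for every $p$. Following [10], we write $\xi\prec\xi'$ if, for every $\eta>0$, $\xi\le N^\eta\xi'$ with overwhelming probability. These bounds are uniform in all indices, so polynomially many of them can be used at once.

We recall Rosenthal's inequality [16]. For independent centered $\xi_n$ and $p\ge2$,
$$\mathbb E\Big|\sum\xi_n\Big|^p\le C_p\Big(\sum\mathbb E|\xi_n|^2\Big)^{p/2}+C_p\sum\mathbb E|\xi_n|^p.$$
Suppose $|\xi(Y)|\le C\bar Y$. Truncating $\bar Y$ at a small power of $N$ and using H$_2$ gives, for all $p\ge0$ and $\eta>0$,
$$\mathbb E[\bar Y^p|\xi|]\le C_{p,\eta}\big(N^\eta\,\mathbb E|\xi|+N^{-1}\big).\tag{4.3}$$
Rosenthal's inequality then yields
$$\Big|\sum_{n\in A}\big(\xi(Y^{(n)})-\mathbb E\xi\big)\Big|\prec1+\sqrt{|A|\,\mathbb E|\xi|}.\tag{4.4}$$
In particular, each $A$ with $|A|\ge N/3$ is regular with overwhelming probability.

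For such $A$, let $\theta_A$ be the zero of $S_A$ if $A$ is regular and this zero lies in $\Theta$. Otherwise let $\theta_A=\theta^*$. Note that $\theta_A$ depends only on the paths in $A$.

**Lemma 4.2** *Assume H$_1^*$ and H$_2$.*

*(i) We have $\sup_{\theta\in\Theta}\Lambda(a)\prec1$. Simultaneously for all $\theta\in\Theta$ and $r\ge1$,*
$$\sum_{n=1}^N\ \sup_{\theta'\in\Theta,\,|\theta'-\theta|\le r/N}|\bar g(\theta',Y^{(n)})-\bar g(\theta,Y^{(n)})|\prec r.$$

*(ii) For each $A$, simultaneously for all $\theta,\theta'\in\Theta$,*
$$|\bar S_A(\theta')-\bar S_A(\theta)|\prec1+\sqrt{N|\theta'-\theta|}.$$

*(iii) If $|A|\ge N/3$, then $|\theta_A-\theta^*|\prec N^{-1/2}$, and $S_A(\theta_A)=0$ with overwhelming probability. If also $A\subset A'$ and $|A'\setminus A|=k\ge1$, then $|\theta_{A'}-\theta_A|\prec\sqrt k/N$.*

*Proof* Take a $1/N$-net of $\Theta$ of polynomial size. By H$_1^*$ and (4.4), $\Lambda_r(a)\prec r$ at all points of the net and all dyadic $r\in[1,4N]$. If $|a-a'|\le1/N$, then $\Lambda_r(a)\le\Lambda_{r+1}(a')$. For $r\ge N$, we have $\Lambda_r(a)\le\sum_n\bar Y^{(n)}\prec r$. This proves the first claim of (i), and the second follows from (4.2).

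For points of the net, (ii) follows from (4.2), H$_1^*$ and (4.4). Part (i) extends it to $\Theta$.

For (iii), apply Lemma 4.1 with $\theta=\theta^*$ and with $\theta'$ the zero of $S_A$. Since $|S_A(\theta^*)|\prec\sqrt N$, the first two claims follow. Next, with overwhelming probability,
$$S_{A'}(\theta_A)=\bar S_{A'\setminus A}(\theta_A)+k\mu(\theta_A).$$
The norm of the first term is $\prec\sqrt k$, by (4.4) applied conditionally on $\theta_A$. That of the second is $\prec k/\sqrt N\le\sqrt k$. Apply Lemma 4.1 once more. □

The next proof combines the deletion of individual paths, which is used in [7], with a Lindeberg induction with Gaussian smoothing in the manner of Bolthausen [6]. At each scale $k$, deleting $k$ further paths produces a nonlinear error of order $k^{1/4}$, while the available smoothing has width $k^{1/2}$.

*Proof of Theorem 4.1* Put $\ell(\theta,Y)=\lambda\cdot J^{-1}\bar g(\theta,Y)$. Let $\vartheta_k=\theta_{\{1,\dots,N-k\}}$ for $0\le k\le N/2$, and $\vartheta_k=\theta^*$ for $N/2<k\le N$. With $G$ an independent standard normal variable, set
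$$T_k=\sum_{n\le N-k}\ell(\vartheta_k,Y^{(n)}),\qquad\delta_k=\sup_x\Big|\mathbb P\big(T_k+\sigma\sqrt k\,G\le x\big)-\Phi\Big(\frac x{\sigma\sqrt N}\Big)\Big|.$$
Note that $\delta_N=0$.

Fix $\eta\in(0,1/6)$, $x\in\mathbb R$ and $1\le k<N$. Put $k'=\min(2k,N)$ and
$$H(y)=\Phi\Big(\frac{x-y}{\sigma\sqrt k}\Big),\qquad w=\mathbf 1_{\{|T_{k'}-x|\le N^\eta\sqrt k\}}+\frac1N.$$
By Lemma 4.2(iii), $|\vartheta_k-\vartheta_{k'}|\prec\sqrt k/N$. This includes the case $k'>N/2$, since then $k>N/4$. The Gaussian decay of the derivatives of $H$ shows that
$$|y-T_{k'}|\prec\sqrt k\quad\Longrightarrow\quad|H^{(r)}(y)|\prec k^{-r/2}w,\qquad r=1,2,3.\tag{4.5}$$
All variables below have moments bounded by powers of $N$. Exceptional events therefore contribute $O(N^{-p})$ to expectations, for every $p$.

*Step 1: changing the parameter.* Let
$$T'=\sum_{n\le N-k}\ell(\vartheta_{k'},Y^{(n)}),\qquad\Delta_n=\ell(\vartheta_k,Y^{(n)})-\ell(\vartheta_{k'},Y^{(n)}),$$
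so that $T_k-T'=\sum_{n\le N-k}\Delta_n$. Let $\vartheta_k^n$ and $\vartheta_{k'}^n$ be the same estimators computed without path $n$. They are unchanged if they do not use that path. Set
$$T_n'=\sum_{i\le N-k,\ i\ne n}\ell(\vartheta_{k'}^n,Y^{(i)}),\qquad\Delta_n'=\ell(\vartheta_k^n,Y^{(n)})-\ell(\vartheta_{k'}^n,Y^{(n)}).$$
Deleting one path moves each estimator by $\prec1/N$. Lemma 4.2 therefore gives
$$|T_k-T'|\prec k^{1/4},\qquad\max_n|T'-T_n'|\prec1,\qquad\sum_n|\Delta_n-\Delta_n'|\prec1,\qquad\sum_n|\Delta_n'|\prec\sqrt k.$$
Also $|T'-T_{k'}|\prec\sqrt k$, by (4.4) applied conditionally on $\vartheta_{k'}$. For some $y$ between $T'$ and $T_k$,
$$\begin{aligned}H(T_k)-H(T')={}&\sum_nH'(T_n')\Delta_n'+H'(T')\sum_n(\Delta_n-\Delta_n')\\&+\sum_n\big(H'(T')-H'(T_n')\big)\Delta_n'+\tfrac12H''(y)(T_k-T')^2.\end{aligned}$$
The first sum has mean zero, because $Y^{(n)}$ is independent of $(T_n',\vartheta_k^n,\vartheta_{k'}^n)$ and $\ell(\theta,Y)$ is centered for each $\theta$. By (4.5), each of the other three terms is $\prec k^{-1/2}w$ in absolute value. Hence
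$$|\mathbb EH(T_k)-\mathbb EH(T')|\le CN^\eta k^{-1/2}\,\mathbb Ew.\tag{4.6}$$

*Step 2: replacing a block of paths.* Given the first $N-k'$ paths, $T'-T_{k'}$ is a sum of at most $k$ independent centered variables, the $n$th being bounded by $C\bar Y^{(n)}$. By (4.2), (4.3) and Lemma 4.2(iii), their conditional variance differs from $\sigma^2$ by $\prec N^{-1/2}$.

Replace them one at a time by independent $\mathcal N(0,\sigma^2)$ variables, expanding $H$ to third order. The first-order terms have mean zero, and (4.5) applies at all intermediate points. Therefore
$$\big|\mathbb EH(T')-\mathbb EH(T_{k'}+\sigma\sqrt{k'-k}\,G)\big|\le CN^\eta k\big(N^{-1/2}k^{-1}+k^{-3/2}\big)\mathbb Ew\le CN^\eta k^{-1/2}\,\mathbb Ew.\tag{4.7}$$

*Step 3: induction on the scale.* We have
$$\mathbb EH(T_k)=\mathbb P(T_k+\sigma\sqrt k\,G\le x),\qquad\mathbb EH(T_{k'}+\sigma\sqrt{k'-k}\,G)=\mathbb P(T_{k'}+\sigma\sqrt{k'}\,G\le x).$$
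Intersecting the event in $w$ with $\{|G|\le1\}$ shows that $\mathbb Ew\le C(N^\eta\sqrt{k/N}+\delta_{k'})$. So (4.6) and (4.7) give
$$\delta_k\le(1+CN^\eta k^{-1/2})\,\delta_{k'}+CN^{2\eta-1/2}.$$
Iterate from $k_0=\lceil N^{2\eta}\rceil$. The product of the factors is at most $\prod_{i\ge0}(1+C2^{-i/2})<\infty$, so $\delta_{k_0}\le CN^{2\eta-1/2}\log N$. Lemma 4.2 and (4.4) also give $|T_0-T_{k_0}-\sigma\sqrt{k_0}\,G|\prec\sqrt{k_0}$. It follows that
$$\delta_0\le CN^{3\eta-1/2}\le Cr_N^{1-6\eta}.\tag{4.8}$$

*Step 4: return to $V_N$.* With overwhelming probability, $\theta^{(N)}=\vartheta_0$ and $\bar S_N(\vartheta_0)=-N\mu(\vartheta_0)$. Moreover, $|\bar S_N(\vartheta_0)-S_N(\theta^*)|\prec N^{1/4}$ by Lemma 4.2. With (4.1), we obtain, with overwhelming probability,
$$|V_N|\le C\Big(1+\frac{|S_N(\theta^*)|}{\sqrt N}\Big),\qquad\Big|JV_N-\frac{\bar S_N(\vartheta_0)}{\sqrt N}\Big|\le|V_N|\,\omega\Big(\frac{|V_N|}{\sqrt N}\Big).$$
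Thus $JV_N=S_N(\theta^*)/\sqrt N+o_{\mathbb P}(1)$, which proves the convergence in law.

By Rosenthal's inequality, $\mathbb P(|V_N|>r_N^{-\eta})=O(r_N)$. By concavity, $\omega(ts)\le t\omega(s)$ for $t\ge1$. Hence $|\lambda\cdot V_N-T_0/\sqrt N|\le Cr_N^{1-2\eta}$ outside an event of probability $O(r_N)$. Combine this with (4.8), and recall that $\eta$ is arbitrarily small. □

### 4.2 The optimal rate

We strengthen H$_1^*$ as follows.

**H$_1^{**}$:** There is a neighborhood of $\alpha$ on which, for every $p\ge1$, $\mathbb E[\bar Y^pI(a,\varepsilon,Y)]\le C_p\,\varepsilon$ for all $\varepsilon>0$.

For bounded payoffs and regressors, this is the same as H$_1^*$.

**Theorem 4.2** *Assume H$_1^{**}$, H$_2$ and H$_3'$, and suppose that $\Gamma$ is nonsingular. Then*
$$\sup_{\mathcal C}\Big|\mathbb P(V_N\in\mathcal C)-\int_{\mathcal C}\varphi_\Gamma(v)\,dv\Big|\le C\big(N^{-1/2}+\omega(N^{-1/2})\big),$$
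*where the supremum is over all convex Borel subsets of $\mathbb R^d$.*

By (4.2) and H$_1^{**}$, $|\Sigma(\theta)-\Sigma|\le C|\theta-\theta^*|$. Shrink $\Theta$ so that H$_1^{**}$ holds and $\Sigma(\theta)\ge\Sigma/2$ on it. Write $\theta_v=\theta^*+v/\sqrt N$, with first component $a_v$. We will deduce the theorem from a more precise approximation.

**Proposition 4.1** *Under the hypotheses of Theorem 4.2, let*
$$f_N(v)=\det\bar M\ \varphi_\Sigma\big(\sqrt N\mu(\theta_v)\big)\,\mathbf 1_{\{\theta_v\in\Theta\}}.$$
*Then $\sup_{\mathcal C}|\mathbb P(V_N\in\mathcal C)-\int_{\mathcal C}f_N|\le CN^{-1/2}$.*

Let $\psi_\theta$ be the characteristic function of $\bar g(\theta,Y)$. By H$_2$, there is $t_0>0$ such that, for $|s|\le t_0$ and $\theta\in\Theta$,
$$\log\psi_\theta(s)=-\tfrac12s\cdot\Sigma(\theta)s+R_\theta(s),\qquad|R_\theta(s)|\le\tfrac14s\cdot\Sigma(\theta)s,$$
and $|\partial^\beta R_\theta(s)|\le C_\beta|s|^{\max(3-|\beta|,0)}$ for every multi-index $\beta$.

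Choose a probability density $K$ in the Schwartz class whose Fourier transform is supported in $\{|s|\le t_0\}$. For example, normalize the squared modulus of the Fourier transform of a smooth function with small support. Put $K_0=K$ and $K_1(s)=(1+|s|^2)K(s)$. The Fourier transform of $K_1$ is supported in the same ball.

The next lemma is a smoothed local limit theorem, proved by the classical Fourier method [5].

**Lemma 4.3** *For $i\in\{0,1\}$, $q\ge0$, $n\ge1$, $\theta\in\Theta$ and $x\in\mathbb R^d$,*
$$\Big|n^{d/2}\,\mathbb EK_i\big(\bar S_n(\theta)+\sqrt n\,x\big)-\varphi_{\Sigma(\theta)}(x)\int K_i\Big|\le C_q\,n^{-1/2}(1+|x|)^{-q}.$$

*Proof* As a function of $x$, the difference has Fourier transform
$$\hat K_i(t/\sqrt n)\,\psi_\theta(t/\sqrt n)^n-\hat K_i(0)\exp(-t\cdot\Sigma(\theta)t/2).\tag{4.9}$$
On $|t|\le t_0\sqrt n$, the functions $nR_\theta(t/\sqrt n)$ and $\hat K_i(t/\sqrt n)-\hat K_i(0)$, and each of their derivatives, are bounded by $Cn^{-1/2}(1+|t|)^3$. Also $|nR_\theta(t/\sqrt n)|\le t\cdot\Sigma(\theta)t/4$. Thus (4.9) and each of its derivatives are bounded there by $Cn^{-1/2}\exp(-c|t|^2)$.

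The same bound holds outside this ball, where only the Gaussian term remains. Fourier inversion and integration by parts give the result. □

**Lemma 4.4** *For $p\ge1$, $q\ge0$ and $\theta_v\in\Theta$,*
$$N^{d/2}\,\mathbb E\Big[K_1(S_N(\theta_v))\big(1+\Lambda(a_v)+\sqrt N|M_N-\bar M|\big)^p\Big]\le C_{p,q}(1+|v|)^{-q}.$$

*Proof* First, $\Lambda(a)$ is bounded in every $L^p$, uniformly in $N$ and in $\theta\in\Theta$. Indeed, for $r\ge1$, H$_1^{**}$ and Rosenthal's inequality give $\mathbb E\Lambda_r\le Cr$ and $\|\Lambda_r-\mathbb E\Lambda_r\|_{L^p}\le C_p\sqrt r$. By monotonicity in $r$,
$$\Lambda\le C+2\sum_{l\ge0}2^{-l}|\Lambda_{2^l}-\mathbb E\Lambda_{2^l}|.$$

Split the sample into two halves. The quantity $\Lambda$ is subadditive under this splitting, and $N(M_N-\bar M)$ is additive. The $p$th power in the statement is therefore at most a sum of two nonnegative variables, each bounded in $L^2$ and each depending on one half only.

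Let $R$ be one of them, depending on the half $A$, and let $n=N-|A|$. Condition on the paths in $A$, and apply Lemma 4.3 with $x=(N\mu(\theta_v)+\bar S_A(\theta_v))/\sqrt n$. Since $\sqrt N|\mu(\theta_v)|\ge c|v|$,
$$N^{d/2}\,\mathbb E[K_1(S_N(\theta_v))R]\le C\,\mathbb E[(1+|x|)^{-q}R]\le C(1+|v|)^{-q}\,\mathbb E\Big[\Big(1+\frac{|\bar S_A(\theta_v)|}{\sqrt n}\Big)^qR\Big].$$
The last expectation is bounded, by the Cauchy–Schwarz and Rosenthal inequalities. □

*Proof of Proposition 4.1* Fix $q>d+1$.

*Step 1: an exact density.* Let $W$ have density $K$ and be independent of the paths. When $\det M_N>0$, define $\tilde\theta=(\tilde a,\tilde u)$ by $S_N(\tilde\theta)=W$, and put $\tilde V=\sqrt N(\tilde\theta-\theta^*)$.

Each block of $S_N(\theta)$ is an invertible linear function of the corresponding block of $\theta$, plus a measurable function of the preceding blocks. So $S_N$ is a bijection of $\mathbb R^d$. Integrating from the last block to the first gives, for measurable $F\ge0$,
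$$N^d\det M_N\int F(S_N(\theta))\,d\theta=\int F(s)\,ds.$$
No continuity in $\theta$ is needed. Hence, for every nonnegative measurable function $\Psi$ of $v$ and of the paths,
$$\mathbb E\big[\Psi(\tilde V)\mathbf 1_{\{\det M_N>0\}}\big]=\int N^{d/2}\,\mathbb E\big[\Psi(v)K(S_N(\theta_v))\det M_N\big]\,dv.\tag{4.10}$$
Density formulas of this kind are classical for differentiable estimating equations; see [2].

In particular, $\tilde V$ has the possibly defective density $p_N(v)=N^{d/2}\mathbb E[K(S_N(\theta_v))\det M_N]$. We have
$$|\det M_N-\det\bar M|\le C\big(|M_N-\bar M|+|M_N-\bar M|^d\big).$$
Use Lemma 4.4 to replace $\det M_N$ by $\det\bar M$. Then apply Lemma 4.3 with $x=\sqrt N\mu(\theta_v)$. Finally, use $|\Sigma(\theta_v)-\Sigma|\le C|v|/\sqrt N$ and $|x|\ge c|v|$. This gives
$$|p_N(v)-f_N(v)|\le CN^{-1/2}(1+|v|)^{-q}\qquad(\theta_v\in\Theta).$$

Let $\Omega_N$ be the event that the whole sample is regular and $\tilde\theta\in\Theta$. Since $|W-S_N(\theta^*)|\prec\sqrt N$, Lemmas 4.1 and 4.2(i) show that $\Omega_N$ has overwhelming probability. Therefore
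$$\sup_{\mathcal C}\Big|\mathbb P(\Omega_N,\ \tilde V\in\mathcal C)-\int_{\mathcal C}f_N\Big|\le CN^{-1/2}.\tag{4.11}$$

*Step 2: removing the randomization.* On $\Omega_N$, Lemma 4.1 gives
$$\sqrt N|V_N-\tilde V|\le\Xi:=C\big(1+|S_N(\tilde\theta)|\big)\big(1+\Lambda(\tilde a)\big)^{L-1},$$
where we may take $C\ge1$. Let $\varrho(v)$ be the distance from $v$ to $\partial\mathcal C$. If exactly one of $V_N$ and $\tilde V$ lies in $\mathcal C$, then $1+\sqrt N\varrho(\tilde V)\le2\Xi$. Since $\det M_N$ is bounded on $\Omega_N$, (4.10) and Lemma 4.4 bound the probability that this happens on $\Omega_N$ by
$$\mathbb E\Big[\frac{4\,\Xi^2\,\mathbf 1_{\Omega_N}}{(1+\sqrt N\varrho(\tilde V))^2}\Big]\le C\int\frac{(1+|v|)^{-q}}{(1+\sqrt N\varrho(v))^2}\,dv.\tag{4.12}$$

The level sets of the signed distance to $\partial\mathcal C$ are boundaries of convex sets. Their surface area within a ball of radius $R$ is thus at most $CR^{d-1}$. By the coarea formula,
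$$\int_{\{\varrho\le t\}}(1+|v|)^{-q}\,dv\le Ct$$
for all $t>0$, uniformly in $\mathcal C$ (see also [5, Sect. 3]). The right side of (4.12) is therefore at most
$$C\int_0^\infty(1+s)^{-3}\frac s{\sqrt N}\,ds=O(N^{-1/2}).$$
Together with (4.11), this proves the proposition. □

*Proof of Theorem 4.2* Since $\det J=\det\bar M$, we have $\varphi_\Gamma(v)=\det\bar M\,\varphi_\Sigma(-Jv)$. For $\theta_v\in\Theta$, the distance between $\sqrt N\mu(\theta_v)$ and $-Jv$ is at most $|Jv|/2$. By (4.1) and concavity, it is also at most $|v|(1+|v|)\,\omega(N^{-1/2})$. The mean value theorem gives
$$|f_N(v)-\varphi_\Gamma(v)|\le C\,\omega(N^{-1/2})\exp(-c|v|^2)\qquad(\theta_v\in\Theta).$$
The Gaussian mass of $\{v:\theta_v\notin\Theta\}$ is exponentially small. The theorem now follows from Proposition 4.1. □

*Remark 4.1* Neither term of the bound can be improved in general. Both examples below have $L=2$, $m=1$, $e=1$ and $O_1=E$, and satisfy the hypotheses of Theorem 4.2.

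First, let $Z_1$ and $Z_2$ be independent and uniform on $\{0,1\}$. Then $\alpha=1/2$ and we may take $\omega=0$. Since $Nu_1^{(N)}$ is an integer, the distribution function of $\sqrt N(u_1^{(N)}-u_1^*)$ is constant on intervals of length $N^{-1/2}$. Its distance to the Gaussian limit is therefore at least $cN^{-1/2}$.

Second, let $0<\beta<1$. Take $Z_1$ uniform on $[-1,1]$ and $Z_2=Z_1+\operatorname{sgn}(Z_1)|Z_1|^\beta+\xi$, where $\xi$ is an independent symmetric sign. Then $\alpha=0$ and
$$\mu(a,u)=\Big(-a,\ \frac{|a|^{1+\beta}}{2+2\beta}-(u-u^*)\Big),$$
so we may take $\omega(t)=t^\beta$. Let $(G_1,G_2)$ have law $\mathcal N(0,\Sigma)$. By Proposition 4.1, for large $N$,
$$\mathbb P(u_1^{(N)}\le u_1^*)=\mathbb P\Big(G_2+\frac{N^{-\beta/2}|G_1|^{1+\beta}}{2+2\beta}\le0\Big)+O(N^{-1/2})\le\frac12-c\,\omega(N^{-1/2}).$$
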